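# On the Convergence of the Projection Algorithm: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Magnanti–Perakis convergence theorem for the projection algorithm, applied to an f-monotone (cocoercive) variational inequality over a closed convex set in $R^n$. Suppose that the set is bounded or that the problem has a solution. Then the averages of the iterates converge to a solution for every positive step size up to and including the critical one, and the iterates themselves converge for every smaller step size. Both conclusions follow from a single inequality, obtained by completing one square. The proof uses no ergodic or fixed point theorem. It never shows that the iteration map is nonexpansive or that the steps tend to zero.

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, and let $f:K\to R^n$. Our subject is the variational inequality

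$$VI(f,K):\quad \text{find } z\in K \text{ such that } f(z)^t(x-z)\ge 0\quad \forall x\in K. \tag{1}$$

Magnanti and Perakis [7] analyzed the projection algorithm for (1) when $f$ is f-monotone with constant $a$. Let $\rho>0$ be the step size and $\lambda$ the least eigenvalue of the algorithm's scaling matrix. Their main result has two parts.

- If $K$ is compact and $\rho\le 2a\lambda$, the averages of the iterates $x_k$ converge to a solution [7, Theorem 3].
- If a solution exists and $\rho<2a\lambda$, then $\lim_k f(x_k)^t(x-x_k)$ exists and is nonnegative for each $x\in K$, and all accumulation points of the iterates are solutions [7, Theorem 4].

The second part also follows from Gabay's theorem on splitting methods [6], as Tseng [15] showed. The shortest proofs we know are the direct one of Zhu and Marcotte [16] and the one by averaged operators [2, Theorem 26.14]. Both first establish that $x_{k+1}-x_k\to0$.

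That property can fail at the critical step $\rho=2a\lambda$, so the first part has been treated differently. One proves that the iteration map is nonexpansive and then applies Baillon's ergodic theorem [1]. The short proofs of Baillon's theorem, such as those of Brézis and Browder [4] and Peypouquet and Sorin [13], need a further estimate to show that limits of averages are fixed points.

Our goal is to replace these separate estimates with one. The usual proofs compare an iterate with a solution $y$ and discard the nonnegative term $f(y)^t(x_{k+1}-y)$. We keep this term and let $y$ be any feasible point. At a general $y$, the term telescopes and gives the first part. At a solution, it tends to zero and gives the second.

The tools are classical. Summing an inequality at a free test point goes back to Bruck [5] and Passty [12], and underlies Nemirovski's bounds on averages [10]. The closest estimates we know are those of Zhu and Marcotte [16], Svaiter [14], and Boţ and Csetnek [3, Lemma 6]. We also use Minty's argument [9] and Opial's [11], each written out in full. Our contribution is the observation that one such estimate proves the entire theorem, critical step included.

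Section 2 recalls f-monotonicity. Section 3 contains the proof and compares it with earlier ones. Section 4 derives the relaxation theorem of [7] as a consequence, and Section 5 concludes. We do not treat the separate results of [7] on norm conditions and the Frank-Wolfe algorithm.

Throughout, $\|\cdot\|$ is the Euclidean norm, $G$ is a symmetric positive definite matrix with least eigenvalue $\lambda$, and $\|x\|_G^2=x^tGx\ge\lambda\|x\|^2$.

## 2 On the condition of f-monotonicity

**Definition 1.** *The function $f$ is f-monotone on $K$ with constant $a>0$ if*

$$[f(x)-f(y)]^t(x-y)\ge a\|f(x)-f(y)\|^2\quad\forall x,y\in K. \tag{2}$$

By Cauchy's inequality, (2) gives $\|f(x)-f(y)\|\le\|x-y\|/a$, so $f$ is continuous. We need no differentiability, and $f$ need not be defined outside $K$.

## 3 On the convergence of the projection algorithm

In this section $f$ satisfies (2) and $0<\rho\le2a\lambda$.

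**The Projection Algorithm**

**STEP 0:** Select any $x_0\in K$.

**STEP $k+1$:** Let $x_{k+1}$ be the point of $K$ nearest to $x_k-\rho G^{-1}f(x_k)$ in the norm $\|\cdot\|_G$. Equivalently, $x_{k+1}\in K$ and

$$[\rho f(x_k)+G(x_{k+1}-x_k)]^t(y-x_{k+1})\ge0\quad\forall y\in K. \tag{3}$$

Write $D_k(y)=\|x_k-y\|_G^2$ and $c=\rho(2a-\rho/\lambda)\ge0$.

**LEMMA 1:**

*For every $y\in K$ and $k\ge0$,*

$$D_k(y)-D_{k+1}(y)\ \ge\ 2\rho f(y)^t(x_{k+1}-y)+c\,\|f(x_k)-f(y)\|^2. \tag{4}$$

**Proof:**

Put $d=x_k-x_{k+1}$ and $w=f(x_k)-f(y)$. Then

$$
\begin{aligned}
D_k(y)-D_{k+1}(y)&=\|d\|_G^2+2(Gd)^t(x_{k+1}-y)\\
&\ge\lambda\|d\|^2+2\rho f(x_k)^t(x_{k+1}-y)\\
&=2\rho f(y)^t(x_{k+1}-y)+2\rho\,w^t(x_k-y)+\big(\lambda\|d\|^2-2\rho\,w^td\big)\\
&\ge2\rho f(y)^t(x_{k+1}-y)+2\rho a\|w\|^2-(\rho^2/\lambda)\|w\|^2 .
\end{aligned}
$$

The first inequality uses (3). The second uses (2) and $\|\lambda d-\rho w\|^2\ge0$. Q.E.D.

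When $y$ is a solution, both terms on the right of (4) are nonnegative. Therefore

$$\text{for every solution } z,\ \ D_k(z)\text{ is nonincreasing, and so converges.} \tag{5}$$

In particular, the iterates are bounded if a solution exists.

### 3.1 Convergence of the sequence of averages

**THEOREM 1:**

*Let $f$ satisfy (2) on the nonempty closed convex set $K\subseteq R^n$, and let $0<\rho\le2a\lambda$. If $K$ is bounded or (1) has a solution, then the averages $s_k=(x_1+\dots+x_k)/k$ converge to a solution of (1). The averages $(x_0+\dots+x_{k-1})/k$ have the same limit.*

**Proof:**

Under either hypothesis the iterates are bounded. Hence the $s_k$ are bounded, and the two averages differ by $(x_k-x_0)/k\to0$. Dropping the last term of (4) and summing gives

$$f(y)^t(s_k-y)\le\frac{D_0(y)}{2\rho k}\quad\forall y\in K. \tag{6}$$

So every accumulation point $p$ of $\{s_k\}$, which lies in $K$, satisfies $f(y)^t(y-p)\ge0$ for all $y\in K$. Given $x\in K$, take $y=p+\tau(x-p)$, divide by $\tau$, and let $\tau\downarrow0$. We obtain $f(p)^t(x-p)\ge0$, so $p$ is a solution.

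Now let $p$ and $q$ be two accumulation points of $\{s_k\}$. By (5), the sequence

$$D_k(p)-D_k(q)=2x_k^tG(q-p)+\|p\|_G^2-\|q\|_G^2$$

converges. Thus $x_k^tG(q-p)$ converges, and so do its averages $s_k^tG(q-p)$. Their limit equals both $p^tG(q-p)$ and $q^tG(q-p)$, whence $\|q-p\|_G^2=0$. The bounded sequence $\{s_k\}$ has only one accumulation point, and therefore converges. Q.E.D.

### 3.2 Convergence of the iterates

**THEOREM 2:**

*Let $f$ satisfy (2) on the nonempty closed convex set $K\subseteq R^n$, and let $0<\rho<2a\lambda$. If (1) has a solution $z$, then*

$$\lim_{k\to\infty}f(x_k)^t(x-x_k)=f(z)^t(x-z)\ge0\quad\forall x\in K, \tag{7}$$

*and $\{x_k\}$ converges to a solution of (1).*

**Proof:**

Take $y=z$ in (4). The left side tends to zero by (5), so both nonnegative terms on the right do too. Since $c>0$, this says that $f(z)^t(x_k-z)\to0$ and $f(x_k)\to f(z)$. The iterates are bounded, so (7) follows from

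$$f(x_k)^t(x-x_k)=f(z)^t(x-z)-f(z)^t(x_k-z)+[f(x_k)-f(z)]^t(x-x_k).$$

Let $x^*$ be an accumulation point of $\{x_k\}$. It is a solution, by (7) and the continuity of $f$. Then $D_k(x^*)$ is nonincreasing and tends to zero along a subsequence, so $x_k\to x^*$. Q.E.D.

**Remarks:**

1. Theorems 1 and 2 contain Theorems 3 and 4 of [7], where the critical step is written $2a/b$ with $b=1/\lambda$. For bounded $K$, Theorem 1 itself supplies the solution that Theorem 2 assumes. The final decomposition leading to (7) is essentially that of [7], whose Lemmas 5–9 are replaced here by (4).

2. Averaging is necessary at the critical step. For $K=[-1,1]$, $f(x)=x$, $a=G=1$ and $\rho=2$, the iterates are $x_k=(-1)^kx_0$.

3. The steps may vary. Let step $j+1$ use $\rho_j\in(0,2a\lambda]$, with $\sum_j\rho_j=\infty$, and set $s_k=\sum_{j<k}\rho_jx_{j+1}/\sum_{j<k}\rho_j$. The proof of Theorem 1 shows that these weighted averages converge to a solution, once $\rho k$ in (6) is replaced by $\sum_{j<k}\rho_j$. Baillon's theorem does not apply here, since no single map is being iterated.

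### 3.3 Comparison with earlier proofs

The table compares our argument with the shortest complete proof of both parts that we can assemble from the literature.

| Task | Earlier route | Here |
|---|---|---|
| Control the iteration for $\rho\le 2a\lambda$ | Prove that the iteration map is nonexpansive [7] | (4) |
| Show that limits of averages are solutions | A second quadratic estimate along the orbit [4], [13], then identify fixed points with solutions | Sum (4), then Minty's argument |
| Show that limits of iterates are solutions for $\rho<2a\lambda$ | A refined estimate giving $x_{k+1}-x_k\to0$ [2], [16], then a limit in (3) | Put $y=z$ in (4) |
| Show that the limit is unique | Opial's argument | The same |

It matters that (4) pairs $f(y)$ with the new iterate $x_{k+1}$. The estimate in [3], designed for a more general penalty scheme, uses the old iterate instead. It carries an error quadratic in the step size, which is controlled there by taking square-summable steps. Inequality (4) has no error term.

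The gain lies mainly in the theorem as a whole, where the separate fixed point argument for the averages disappears. For Theorem 2 alone, the proof in [16] is already about as short as ours. The saving there is only that (7) is obtained directly, without a subsequence or a bound on the steps.

## 4 Convergence of the relaxation scheme

Magnanti and Perakis invoke Baillon's theorem once more, for relaxation algorithms [7, Theorem 5]. Theorem 1 serves that purpose as well.

**LEMMA 2** (Baillon's theorem [1], in $R^n$):

*Let $K\subseteq R^n$ be nonempty, compact and convex, and let $T:K\to K$ be nonexpansive. Then the averages of any orbit $x_{k+1}=T(x_k)$ converge to a fixed point of $T$.*

**Proof:**

Put $h(x)=x-T(x)$. Expanding $\|(x-y)-[h(x)-h(y)]\|^2\le\|x-y\|^2$ shows that $h$ satisfies (2) with $a=1/2$. With $G=I$ and the critical step $\rho=1$, the projection algorithm for $h$ is $x_{k+1}=T(x_k)$. By Theorem 1, the averages converge to a solution $p$ of $VI(h,K)$. Testing at $x=T(p)$ gives $-\|p-T(p)\|^2\ge0$. Q.E.D.

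The relaxation scheme uses a continuously differentiable function $g:K\times K\to R^n$ with $g(x,x)=f(x)$. As in [7], we assume that for each $y\in K$ the problem $VI(g(\cdot,y),K)$ has a unique solution $T(y)$. The scheme is $x_{k+1}=T(x_k)$.

**THEOREM 3:**

*Let $K$ be nonempty, compact and convex. Suppose that, for some $\alpha>0$ and all $x,y\in K$, the matrix $g_x(x,y)$ is symmetric with eigenvalues at least $\alpha$, and $\|g_y(x,y)\|\le\alpha$. Then the averages of the relaxation iterates converge to a solution of (1).*

**Proof:**

We check nonexpansiveness as in [7]. Let $u=T(y)$ and $u'=T(y')$. The inequalities defining them give $g(u,y)^t(u-u')\le0\le g(u',y')^t(u-u')$. With the mean value theorem, this yields

$$
\begin{aligned}
\alpha\|u-u'\|^2&\le[g(u,y)-g(u',y)]^t(u-u')\\
&\le[g(u',y')-g(u',y)]^t(u-u')\le\alpha\|y-y'\|\,\|u-u'\|.
\end{aligned}
$$

So Lemma 2 applies. A fixed point $p$ of $T$ solves (1) because $g(p,p)=f(p)$. Q.E.D.

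## 5 Conclusions and open questions

For an f-monotone problem in $R^n$ that is solvable or has a bounded feasible set, inequality (4) gives convergence of the averages when $0<\rho\le2a\lambda$ and of the iterates when $0<\rho<2a\lambda$. By Lemma 2, the critical case contains the finite-dimensional form of Baillon's theorem, so any proof at full strength must do at least that much work. Here it takes the two paragraphs following Theorem 1.

Magnanti and Perakis ask whether some form of f-monotonicity makes the averages converge for general linearization algorithms. We do not settle that question. Lemma 1 holds at each step when $G$ depends on the current iterate, with $\lambda$ a lower bound on its eigenvalues, but its left side no longer telescopes.

## References

[1] J.B. Baillon (1975), "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert", *C. R. Acad. Sci. Paris Sér. A-B*, 280, 1511-1514.

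[2] H.H. Bauschke and P.L. Combettes (2017), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer.

[3] R.I. Boţ and E.R. Csetnek (2013), "Forward-backward and Tseng's type penalty schemes for monotone inclusion problems", arXiv:1306.0352.

[4] H. Brézis and F.E. Browder (1976), "Nonlinear ergodic theorems", *Bull. Amer. Math. Soc.*, 82, 959-961.

[5] R.E. Bruck (1977), "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space", *J. Math. Anal. Appl.*, 61, 159-164.

[6] D. Gabay (1983), "Applications of the method of multipliers to variational inequalities", in: M. Fortin and R. Glowinski, eds., *Augmented Lagrangian Methods*, North-Holland, 299-331.

[7] T.L. Magnanti and G. Perakis (1993), "On the convergence of classical variational inequality algorithms", Working paper OR 280-93, Operations Research Center, M.I.T.

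[8] T.L. Magnanti and G. Perakis (1993), "Convergence conditions for variational inequality algorithms", Working paper OR 282-93, Operations Research Center, M.I.T. (A sequel to [7], reviewing convergence theorems for iterates and their averages.)

[9] G.J. Minty (1962), "Monotone (nonlinear) operators in Hilbert space", *Duke Math. J.*, 29, 341-346.

[10] A. Nemirovski (2004), "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM J. Optim.*, 15, 229-251.

[11] Z. Opial (1967), "Weak convergence of the sequence of successive approximations for nonexpansive mappings", *Bull. Amer. Math. Soc.*, 73, 591-597.

[12] G.B. Passty (1979), "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space", *J. Math. Anal. Appl.*, 72, 383-390.

[13] J. Peypouquet and S. Sorin (2010), "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time", *J. Convex Anal.*, 17, 1113-1163.

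[14] B.F. Svaiter (2014), "A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method", *J. Optim. Theory Appl.*, 162, 133-153.

[15] P. Tseng (1990), "Further applications of a splitting algorithm to decomposition in variational inequalities and convex programming", *Mathematical Programming*, 48, 249-263.

[16] D.L. Zhu and P. Marcotte (1996), "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities", *SIAM J. Optim.*, 6, 714-726.
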